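\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip,enumitem,booktabs,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\setlist{nosep}
\floatstyle{boxed}
\newfloat{boxedalgorithm}{tbp}{loa}
\floatname{boxedalgorithm}{Algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\QSI}{\mathrm{QSI}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

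\title{The Sharp Sample Complexity of Quantum State Identity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the approximate quantum state identity problem, one receives copies of $n$ unknown pure states and must decide, with error at most $\delta$, whether all pairwise fidelities are at least $1-\eps$ or one of them is at most $\eps$. Hung and Tsai showed that $\Theta(\log(n/\delta))$ copies of each state are necessary and sufficient for fixed $\eps<1/4$. We determine the sample complexity together with its leading constant, for every $\eps\in(0,1/2)$ and every local dimension. As $n/\delta\to\infty$ with $\delta\le1/3$, it equals
\[
(1+o(1))\min_{0<s<1}\frac{s\log n+\frac12\log(1/\delta)}{-\log\left(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\right)},
\qquad p=\frac{1-\sqrt{1-\eps}}2,\quad q=\frac{1-\sqrt\eps}2 .
\]
The formula follows from non-asymptotic bounds on the optimal error, valid for any two fidelity thresholds. These bounds also give the order $(1-2\eps)^{-2}\left(\log n/\log(1/\eps)+\log(1/\delta)\right)$ with universal constants. The algorithm measures the resolvent of a sum of two-state Schur observables and, for constant $\eps$ and $\delta$, uses $\tilde O(n^{3/2})$ gates. The lower bound holds already for qubits.
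\end{abstract}

\section{Introduction}

The \emph{quantum state identity problem} is the task of deciding whether $n$ unknown quantum states agree. If any two inputs are promised to be equal or orthogonal, the best one-copy measurement is the Permutation Test, as shown by Kada, Nishimura, and Yamakami \cite{KNY} for one-sided error and by Buhrman, Grinko, Verduyn Lunel, and Weggemans \cite{BGVW} for two-sided error. Both papers ask what happens when the promise holds only approximately. We consider the approximate problem with two arbitrary thresholds.

\begin{definition}[$\QSI_n^{a,b}$]\label{dfn:qsi}
Let $n,d\ge2$ and $0\le b<a<1$. The input consists of pure states $\ket{\psi_1},\dots,\ket{\psi_n}\in\mathbb C^d$, with fidelities $F_{ij}=|\langle\psi_i|\psi_j\rangle|^2$, satisfying one of the following:
\begin{itemize}
\item \textbf{Yes instance:} $F_{ij}\ge a$ for all $i\ne j$.
\item \textbf{No instance:} $F_{ij}\le b$ for some $i\ne j$.
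\end{itemize}
For $\eps\in(0,1/2)$, we write $\QSI_n^\eps$ for the case $(a,b)=(1-\eps,\eps)$.
\end{definition}

An algorithm with $m$ copies may apply any joint measurement to $\bigotimes_i\ket{\psi_i}^{\otimes m}$. It has error $\delta$ if it accepts each yes instance, and rejects each no instance, with probability at least $1-\delta$. Let $\delta^*(m)$ be the least error achievable with $m$ copies, and let $m^*(\delta)$ be the least $m$ with $\delta^*(m)\le\delta$.

The closest earlier work is that of Hung and Tsai \cite{HT}. For $\QSI_n^\eps$ with $\eps<1/4$ and $\delta\le1/3$, they proved
\begin{align}\label{eq:ht}
\Omega\left(\frac{\log(n/\delta)}{\log(1/\eps)}\right)\le m^*(\delta)\le O\left(\frac{\log(n/\delta)}{(1/2-\sqrt\eps)^2}\right).
\end{align}
They asked about the range $\eps\in[1/4,1/2)$ and about the optimal dependence on $\eps$. These questions are taken up in Senge's collection \cite[Section~10.30.43]{Senge}, which in particular records the lower bound $\log\frac1{4\delta(1-\delta)}\big/\log\frac1{4\eps(1-\eps)}$ from a two-state instance. An upper bound of $O(\log(n/\delta)/(1-2\eps)^2)$ for all $\eps<1/2$ follows by applying the threshold decision algorithm of B\u{a}descu and O'Donnell \cite[Appendix~A]{BO}, a refinement of the quantum OR lemma \cite{HLM}, to the $\binom n2$ swap tests. We therefore do not claim the extension to $\eps<1/2$ itself as new.

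The ratio between the upper and lower bounds just listed is unbounded at both ends of the range of $\eps$, and they do not determine the leading constant for any $\eps$. There are two obstacles. Tests on overlapping pairs do not commute, so one cannot simply run them all and take a union bound. Moreover, the hard instance of \cite{HT} moves a single state far from the others, which turns out not to be the hardest way to violate the promise.

\subsection{Our results}

We show that the problem is governed by two classical coins, with biases
\begin{align}
p:=\frac{1-\sqrt a}2,\qquad q:=\frac{1-\sqrt b}2,\qquad 0<p<q\le\frac12 .
\end{align}
Define
\begin{align}
\Lambda(s)&:=-\log\left(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\right),\\
E=E(m)&:=2\max_{0\le s\le1}\{m\Lambda(s)-s\log n\}.\label{eq:E}
\end{align}
The quantity $E\ge0$ is the Chernoff exponent for detecting one coin of bias $q$ among $n^2$ independent coins of bias $p$, when every coin is tossed $2m$ times. Our main result is that
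\begin{align}\label{eq:main}
\log\frac1{\delta^*(m)}=E+O\left(1+\sqrt E\right)
\end{align}
for all $n,m,d,a,b$, with a universal implied constant.

\subsubsection{An algorithm for quantum state identity}

\begin{theorem}[Consequence of Theorems~\ref{thm:soundness} and~\ref{thm:completeness}]\label{thm:intro-upper}
For all $n,d\ge2$, $m\ge1$, and $0\le b<a<1$,
\begin{align}
\delta^*(m)\le12\left(2+\sqrt E\right)e^{-E}.
\end{align}
\end{theorem}

Weak Schur sampling on the $2m$ copies of a pair $e=\{i,j\}$ defines an integer-valued observable $K_e$. We show that its tails are controlled by those of $\Bin(2m,(1-\sqrt{F_{ij}})/2)$. The algorithm forms $H=\sum_ef(K_e)$ for a nonnegative weight $f$, and accepts with the measurement operator $(I+H)^{-1}$. Completeness follows from linearity of expectation. Soundness follows from operator monotonicity of the inverse, which lets us discard every pair except the bad one. We take $f$ to be a truncated square root of the likelihood ratio of the two coins. This recovers the Chernoff bound for every $s\le1/2$, and the maximum in \eqref{eq:E} is always attained in that range because $q\le1/2$.

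With target error $\delta$, the measurement has a circuit of $n^{3/2}\delta^{-1/2}\,\poly(m,\log(nd/\delta))$ gates. For any constant $\gamma>0$, the factor $\delta^{-1/2}$ can be replaced by $n^\gamma$ at the price of a constant factor in the number of copies (Corollary~\ref{cor:gates}).

\subsubsection{Sample complexity lower bound}

\begin{theorem}[Restatement of Theorem~\ref{thm:lower}]\label{thm:intro-lower}
There is a universal constant $C$ such that, for all $n,d\ge2$, $m\ge1$, and $0\le b<a<1$,
\begin{align}
\delta^*(m)\ge\exp\left(-E-C\left(1+\sqrt E\right)\right).
\end{align}
\end{theorem}

As in \cite{HT}, our yes instances lie on a circle of latitude of the Bloch sphere. To obtain a no instance, we move \emph{two} states to opposite points of a wider circle. Their longitudes are then correlated, and with uniformly random longitudes this correlation would give a loss that grows with $m$. We instead use Gaussian longitudes whose spread is matched to the distance between the two coins. The averaged states no longer commute, but they still admit an exact classical change of measure. A second-moment argument then shows that the position of the pair remains hidden among $\Omega(n^2)$ possibilities.

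\subsubsection{The sample complexity}

Let $D(\cdot\|\cdot)$ denote the binary relative entropy, and for $y>0$ put
\begin{align}\label{eq:M}
M(y):=\min_{0<s<1}\frac{s\log n+y/2}{\Lambda(s)} .
\end{align}

\begin{theorem}[Proved in Section~\ref{sec:complexity}]\label{thm:complexity}
The following statements hold uniformly in $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For all $n,a,b$ and all $\delta\le1/3$, with a universal implied constant,
\begin{align}
m^*(\delta)=\left(1+O\left(\frac1{\sqrt{\log(1/\delta)}}\right)\right)M(\log(1/\delta)).
\end{align}
\item For fixed $a,b$ and fixed $\delta\in(0,1/2)$, as $n\to\infty$,
\begin{align}
m^*(\delta)=\frac{\log n}{D(q\|p)}+O\left(\sqrt{\log n}\right).
\end{align}
Consequently, for fixed $a,b$, we have $m^*(\delta)/M(\log(1/\delta))\to1$ whenever $n/\delta\to\infty$ with $\delta\le1/3$.
\item For all $n,a,b$ and all $\delta\le1/3$, with universal implied constants,
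\begin{align}\label{eq:order}
m^*(\delta)=\Theta\left(\frac{\log n}{(q-p)\log(q/p)}+\frac{q\log(1/\delta)}{(q-p)^2}\right).
\end{align}
For $\QSI_n^\eps$ this reads, throughout $0<\eps<1/2$,
\begin{align}\label{eq:order-eps}
m^*(\delta)=\Theta\left(\frac1{(1-2\eps)^2}\left(\frac{\log n}{\log(1/\eps)}+\log\frac1\delta\right)\right).
\end{align}
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:order-eps} settles the question of \cite{HT} on the dependence on $\eps$. To illustrate the constants, take $\eps=0.1$ and fixed $\delta$. The proofs in \cite{HT} place $m^*$ between about $0.28\log n$ and $474\log n$ for large $n$, whereas the true coefficient is about $1.59$. Table~\ref{tab:comparison} compares the upper bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Algorithm & Range & Copies per input state\\
\midrule
Random matching \cite{HT} & $\eps<1/4$ & $O\left((\frac12-\sqrt\eps)^{-2}\log\frac n\delta\log\frac2\delta\right)$\\
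Jucys--Murphy protocol \cite{HT} & $\eps<1/4$ & $O\left((\frac12-\sqrt\eps)^{-2}\log\frac n\delta\right)$\\
Threshold decision on swap tests \cite{BO} & $\eps<1/2$ & $O\left((1-2\eps)^{-2}\log\frac n\delta\right)$\\
Resolvent test (this work) & $\eps<1/2$ & $O\left((1-2\eps)^{-2}\left(\frac{\log n}{\log(1/\eps)}+\log\frac1\delta\right)\right)$\\
\bottomrule
\end{tabular}
\caption{Algorithms for $\QSI_n^\eps$ with error $\delta\le1/3$. The last row has the optimal order in all parameters and, for fixed $\eps$, the optimal leading constant as $n/\delta\to\infty$.}
\label{tab:comparison}
\end{table}

\subsection{Discussion}

By \eqref{eq:main}, the noncommutativity of the pairwise tests costs nothing to leading order in the exponent. In particular, for every fixed $n$ the optimal error decays in $m$ at rate $2\max_s\Lambda(s)$, the same rate as for two states.

Several questions remain. The correction to $E$ is logarithmic in Theorem~\ref{thm:intro-upper} and of order $\sqrt E$ in Theorem~\ref{thm:intro-lower}, and we do not determine its true size. Our circuit does not have constant depth, unlike the random-matching protocol of \cite{HT}. For constant $\eps$ and $\delta$, its $\tilde O(n^{3/2})$ gates improve on the $\tilde O(\min\{n^4,nd^4\})$ gates of the Jucys--Murphy protocol when $d$ is large, but not when $d$ is small. Finally, all our results concern pure inputs.

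\section{Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\tilde O$ hides factors polylogarithmic in $n$ and $d$. We write $\|\cdot\|_1$ for the trace norm and $N(0,v)$ for the centered normal distribution of variance $v$. Inequalities between operators refer to the positive semidefinite order.

\subsection{Weak Schur sampling on two states}

Under permutations of its factors, $(\mathbb C^d)^{\otimes2m}$ splits into isotypic components indexed by partitions $\lambda\vdash2m$. The projector $\Pi_\lambda$ onto a component is a linear combination of permutations, with coefficients independent of $d$. Define
\begin{align}
K:=\sum_{\lambda\vdash2m}(2m-\lambda_1)\Pi_\lambda .
\end{align}
For qubits, $K=k$ means that the total spin is $m-k$, and the corresponding eigenspace involves only strings of Hamming weight between $k$ and $2m-k$. The Schur transform computes $K$ coherently to accuracy $\xi$ with $\poly(m,\log d,\log(1/\xi))$ gates \cite{BCH,Harrow,Burchardt}.

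Fanizza, Rosati, Skotiniotis, Calsamiglia, and Giovannetti showed that this measurement is optimal for estimating the overlap of two unknown states, and computed its distribution.

\begin{lemma}[{\cite[Eq.~(7)]{Fanizza}}]\label{lem:law}
Let $F=|\langle\psi|\phi\rangle|^2$. Measuring $K$ on $\ket\psi^{\otimes m}\ket\phi^{\otimes m}$ gives an outcome $k\in\{0,\dots,m\}$ and, with $J=m-k$,
\begin{align}
\Pr[K=k]=\frac{2J+1}{m+J+1}\,\frac{\binom{2m}k}{\binom{2m}m}\,(1-F)^k\sum_{l=0}^J\binom Jl^2F^l .
\end{align}
\end{lemma}

In \cite{Fanizza} the last sum appears in the equivalent form $(1-F)^JP_J\left(\frac{1+F}{1-F}\right)$, where $P_J$ is the Legendre polynomial.

\subsection{The Chernoff function of two coins}

Let $\ell(r):=\log\frac r{1-r}$ and $\kappa:=\ell(q)-\ell(p)>0$. For $s\in[0,1]$, define the tilted bias $\tau_s:=p^sq^{1-s}e^{\Lambda(s)}$. Then $\ell(\tau_s)=\ell(q)-s\kappa$, so $\tau_s$ decreases from $q$ to $p$. We have $\Lambda(0)=\Lambda(1)=0$, and differentiation gives the standard identities
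\begin{align}\label{eq:tilt}
D(\tau_s\|q)=\Lambda(s)-s\Lambda'(s),\quad
D(\tau_s\|p)=\Lambda(s)+(1-s)\Lambda'(s),\quad
\Lambda''(s)=-\kappa^2\tau_s(1-\tau_s).
\end{align}
In particular, $\Lambda$ is strictly concave and $\Lambda'(0)=D(q\|p)$. Since $p(1-p)\le q(1-q)$, we also have
\begin{align}\label{eq:odds}
0<\log\frac{1-p}{1-q}\le\log\frac qp .
\end{align}

\begin{lemma}\label{lem:half}
We have $\Lambda'(1/2)\le0$. Hence the maximum in \eqref{eq:E} is attained at some $s\le1/2$.
\end{lemma}
\begin{proof}
Put $t_1=\frac12\log\frac qp$ and $t_2=\frac12\log\frac{1-p}{1-q}$. Then $q-p=2\sqrt{pq}\sinh t_1=2\sqrt{(1-p)(1-q)}\sinh t_2$, so the derivative of $e^{-\Lambda}$ at $1/2$ is
\begin{align}
2t_2\sqrt{(1-p)(1-q)}-2t_1\sqrt{pq}=(q-p)\left(\frac{t_2}{\sinh t_2}-\frac{t_1}{\sinh t_1}\right).
\end{align}
This is nonnegative by \eqref{eq:odds}, because $t/\sinh t$ decreases for $t>0$. The second claim follows from concavity.
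\end{proof}

\section{A sample-optimal algorithm}\label{sec:algorithm}

We first analyze the observable $K$ for a single pair. We then combine all pairs into one measurement and construct a circuit for it.

\subsection{A binomial comparison for \texorpdfstring{$n=2$}{n=2}}

The next lemma compares $K$ with a binomial random variable. Its constants depend on neither $m$ nor $F$, which is needed when $a$ and $b$ are close.

\begin{lemma}[Binomial comparison]\label{lem:comparison}
Let $K$ be distributed as in Lemma~\ref{lem:law}, and let $W\sim\Bin(2m,r)$ with $r=(1-\sqrt F)/2$.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is nondecreasing, then $\Exp g(K)\le\Exp g(W)$.
\item If $0\le g\le1$ and $\Exp g(W)\le e^{-y}$ for some $y\ge0$, then $\Exp g(K)\le12(2+\sqrt y)e^{-y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to phases and a choice of basis, the two states are $\sqrt{1-r}\ket0\pm\sqrt r\ket1$. The Hamming weight of the $2m$ qubits is then distributed as $W$. It commutes with permutations, and hence with $K$. When the two observables are measured together, the weight is always at least $K$.

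(b) Put $c=\sqrt F$. For $k\le m$ and $J=m-k$, we have $\Pr[W=k]=\binom{2m}k4^{-m}(1-F)^k(1+c)^{2J}$. By Lemma~\ref{lem:law}, $\Pr[K=k]=Q_k\Pr[W=k]$, where
\begin{align}
Q_k=\frac{2J+1}{m+J+1}\cdot\frac{4^m}{\binom{2m}m}\cdot\sum_{l=0}^J\left(\binom Jl\frac{c^l}{(1+c)^J}\right)^2 .
\end{align}
The sum is the collision probability of $\Bin(J,c/(1+c))$, so it is at most $1$. If $cJ>0$, then by Parseval's identity it equals
\begin{align}
\frac1{2\pi}\int_{-\pi}^\pi\left(1-\frac{4c}{(1+c)^2}\sin^2\frac t2\right)^Jdt
\le\frac1{2\pi}\int_{\mathbb R}e^{-cJt^2/\pi^2}dt\le\frac1{\sqrt{cJ}} .
\end{align}
Using $4^m/\binom{2m}m\le2\sqrt m$, we obtain the following bounds.
\begin{itemize}
\item If $J=0$, then $Q_k\le2\sqrt m/(m+1)\le1$.
\item If $1\le J\le2cm$, then $Q_k\le6\sqrt{J/(cm)}\le6\sqrt2$.
\item If $J>2cm$, then $Q_k\le6J/\sqrt m\le12(J-cm)/\sqrt m=12(2mr-k)/\sqrt m$.
\end{itemize}
Thus, with $Y=(2mr-W)/\sqrt m$,
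\begin{align}
\Exp g(K)\le12\,\Exp[\max\{1,Y\}g(W)]\le12\left((1+\sqrt y)\,\Exp g(W)+\Exp(Y-\sqrt y)_+\right).
\end{align}
Hoeffding's inequality gives $\Pr[Y>u]\le e^{-u^2}$ for $u\ge0$. Hence $\Exp(Y-\sqrt y)_+\le\int_0^\infty e^{-(\sqrt y+u)^2}du\le e^{-y}$, which proves (b).
\end{proof}

\subsection{Extension by a resolvent measurement}

For $0\le k\le2m$, let
\begin{align}
L(k):=\left(\frac qp\right)^k\left(\frac{1-q}{1-p}\right)^{2m-k},\qquad
f(k):=\begin{cases}\sqrt{L(k)}/n&\text{if }L(k)\ge n^2,\\0&\text{otherwise.}\end{cases}
\end{align}
Here $L$ is the likelihood ratio of $\Bin(2m,q)$ to $\Bin(2m,p)$, and $f$ is nondecreasing.

\begin{lemma}\label{lem:weight}
Let $W_r\sim\Bin(2m,r)$. Then
\begin{align}
\Exp f(W_r)\le n^{-2}e^{-E}\quad\text{for }r\le p,\qquad
\Exp\frac1{1+f(W_r)}\le e^{-E}\quad\text{for }r\ge q .
\end{align}
\end{lemma}
\begin{proof}
Since $f$ is nondecreasing and $W_r$ is stochastically increasing in $r$, it suffices to treat $r=p$ and $r=q$. By Lemma~\ref{lem:half}, there is $s\le1/2$ with $e^{-E}=n^{2s}e^{-2m\Lambda(s)}$. Considering the cases $L\ge n^2$ and $L<n^2$ separately gives
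\begin{align}
f\le(L/n^2)^{1-s},\qquad\frac1{1+f}\le(L/n^2)^{-s}.
\end{align}
Both claims now follow from $\Exp L(W_p)^{1-s}=\Exp L(W_q)^{-s}=e^{-2m\Lambda(s)}$.
\end{proof}

To obtain a small circuit, we cap the weights and group the pairs into matchings by the round-robin schedule. Let $\nu$ be the largest odd integer not exceeding $n$. Label the inputs by $\mathbb Z_\nu$, with one further label $\infty$ if $n$ is even. For $t\in\mathbb Z_\nu$, the matching $\mathcal M_t$ consists of the pairs $\{t+i,t-i\}$ for $1\le i\le(\nu-1)/2$, together with $\{t,\infty\}$ if $n$ is even. Every pair belongs to exactly one $\mathcal M_t$. Write $K_e$ for the observable $K$ on the $2m$ copies belonging to the pair $e$. Within one matching, these observables commute.

\begin{boxedalgorithm}[H]
\caption{Resolvent test for $\QSI_n^{a,b}$.}\label{alg:resolvent}
\textbf{Input:} The state $\ket\Psi=\bigotimes_i\ket{\psi_i}^{\otimes m}$; thresholds $a,b$; a cap $\Gamma\ge1$.

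\smallskip
\textbf{Output:} \texttt{accept} or \texttt{reject}.

\smallskip
\textbf{Procedure:}
\begin{enumerate}
\item Let $H_t:=\min\{\Gamma,\sum_{e\in\mathcal M_t}f(K_e)\}$, where the minimum is applied to eigenvalues, and let $H:=\sum_{t\in\mathbb Z_\nu}H_t$.
\item Perform the two-outcome measurement $\{(I+H)^{-1},\,I-(I+H)^{-1}\}$ on $\ket\Psi$.
\item Return \texttt{accept} on the first outcome and \texttt{reject} on the second.
\end{enumerate}
\end{boxedalgorithm}

\begin{theorem}[Soundness]\label{thm:soundness}
Algorithm~\ref{alg:resolvent} accepts a no instance with probability at most $12(2+\sqrt E)e^{-E}+1/\Gamma$.
\end{theorem}
\begin{proof}
Let $e\in\mathcal M_t$ be a pair of fidelity $F\le b$. Then $H\ge H_t\ge\min\{\Gamma,f(K_e)\}$. Inversion reverses the order of positive definite operators, so
\begin{align}
(I+H)^{-1}\le\left(I+\min\{\Gamma,f(K_e)\}\right)^{-1}\le(I+f(K_e))^{-1}+\Gamma^{-1}I .
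\end{align}
Since $(1-\sqrt F)/2\ge q$, Lemma~\ref{lem:weight} allows us to apply Lemma~\ref{lem:comparison}(b) with $g=1/(1+f)$ and $y=E$. Taking the expectation of the last display in $\ket\Psi$ proves the claim.
\end{proof}

\begin{theorem}[Completeness]\label{thm:completeness}
Algorithm~\ref{alg:resolvent} rejects a yes instance with probability at most $e^{-E}/2$.
\end{theorem}
\begin{proof}
We have $I-(I+H)^{-1}\le H\le\sum_ef(K_e)$. Every pair satisfies $(1-\sqrt{F_{ij}})/2\le p$. By Lemmas~\ref{lem:comparison}(a) and~\ref{lem:weight}, each of the $\binom n2$ terms has expectation at most $n^{-2}e^{-E}$.
\end{proof}

Letting $\Gamma\to\infty$ proves Theorem~\ref{thm:intro-upper}.

Summing noncommuting tests is the idea behind the quantum OR lemma \cite{HLM,BO}, and operator monotonicity is a familiar tool for Chernoff-type bounds \cite{Audenaert,AM}. The point specific to our setting is that the square-root weight attains the full exponent $E$, by Lemma~\ref{lem:half}.

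\paragraph{Complexity of Algorithm~\ref{alg:resolvent}.}
We implement the resolvent as a linear combination of unitaries \cite{CW}, namely powers of an amplitude amplification operator \cite{BHMT}. The resulting square-root saving is analogous to that of the fast quantum OR lemma \cite{Brandao}. Each input copy occupies $\lceil\log_2d\rceil$ qubits, and we count one- and two-qubit gates.

\begin{theorem}\label{thm:circuit}
Let $\delta\in(0,1/2)$, $y=\log(1/\delta)$, and $m=\lceil M(y+\log(1+y)+6)\rceil$. Then $\QSI_n^{a,b}$ can be solved with error $\delta$ from $m$ copies of each state, using $n^{3/2}\delta^{-1/2}\,\poly(m,\log(nd/\delta))$ gates.
\end{theorem}
\begin{proof}
The ratio in \eqref{eq:M} diverges at both endpoints, so its minimum is attained. Comparing with \eqref{eq:E}, for every $y'>0$ we get
\begin{align}\label{eq:inverse}
E(m)\ge y'\iff m\ge M(y').
\end{align}
Thus $E\ge y+\log(1+y)+6$. The function $(2+\sqrt E)e^{-E}$ decreases for $E\ge1$, so
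\begin{align}
12(2+\sqrt E)e^{-E}\le12e^{-6}\,\frac{2+\sqrt{2y+6}}{1+y}\,\delta\le\frac\delta3 .
\end{align}
With $\Gamma=3/\delta$, Algorithm~\ref{alg:resolvent} therefore has error at most $2\delta/3$. It remains to reproduce its acceptance probability to within $\delta/3$.

Introduce an index register and a flag qubit. Let $U$ prepare the uniform superposition over $t\in\mathbb Z_\nu$, compute $K_e$ for all $e\in\mathcal M_t$, rotate the flag to $\sqrt{1-H_t/\Gamma}\ket0+\sqrt{H_t/\Gamma}\ket1$, and uncompute the values $K_e$. Let $P_0$ project the index and flag onto zero, and let $P_1=U^\dagger\proj1_{\mathrm{flag}}U$. Then
\begin{align}
P_0P_1P_0=\frac H{\nu\Gamma}\otimes\proj0 .
\end{align}
Put $G=(2P_0-I)(I-2P_1)$. If $H\ket v=\nu\Gamma\sin^2\vartheta\,\ket v$, then $G$ preserves the span of $\ket v\ket0$ and $P_1\ket v\ket0$, and its eigenvalues there lie in $\{e^{2\ii\vartheta},e^{-2\ii\vartheta}\}$. Choose $z\in(0,1)$ with $4z/(1-z)^2=\nu\Gamma$, and let $S=(1-z)\sum_{j\ge0}z^jG^j$. Then $S^\dagger S$ multiplies $\ket v\ket0$ by
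\begin{align}
\frac{(1-z)^2}{|1-ze^{2\ii\vartheta}|^2}=\frac1{1+\nu\Gamma\sin^2\vartheta}.
\end{align}
Consequently, $\|S\ket\Psi\ket0\|^2=\bra\Psi(I+H)^{-1}\ket\Psi$.

For a power of two $R$, put $w_j=(1-z)z^j/(1-z^R)$ for $0\le j<R$. The control state $\sum_j\sqrt{w_j}\ket j$ is a product state of $\log_2R$ qubits. Prepare it, apply $G^j$ controlled on $j$, and accept if the control is found in its initial state. This accepts with probability $\|S_R\ket\Psi\ket0\|^2$, where $S_R=\sum_jw_jG^j$. Both $S$ and $S_R$ are contractions, and $\|S-S_R\|\le2z^R$, so truncation changes the probability by at most $4z^R$. Since $1/(1-z)=O(\sqrt{\nu\Gamma})$, this is at most $\delta/6$ for some $R=O(\sqrt{n/\delta}\log(1/\delta))$.

One application of $U$ consists of a cyclic shift of the registers controlled on $t$, at most $n/2$ computations of $K$ on fixed positions, arithmetic on the results, one rotation, and uncomputation. The shift is a product of $O(\log n)$ fixed permutations, each controlled by one bit of $t$. Hence controlled-$G$ can be implemented to accuracy $\xi$ with $n\cdot\poly(m,\log(nd/\xi))$ gates. It is used fewer than $R$ times, so accuracy $\xi=\Theta(\delta/R)$ changes the acceptance probability by at most a further $\delta/6$.
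\end{proof}

\section{Sample complexity lower bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:intro-lower}. Qubits embed in every local dimension, so we may take $d=2$. For $r\in(0,1)$ and $\theta\in\mathbb R$, write $\ket{r,\theta}:=\sqrt{1-r}\ket0+e^{\ii\theta}\sqrt r\ket1$. Let $h:=\lfloor n/2\rfloor\ge n/3$. We call the indices $1,\dots,h$ \emph{left} and the indices $h+1,\dots,2h$ \emph{right}.

\begin{problem}\label{prob:hard}
Distinguish the following two distributions of inputs. If $n$ is odd, the last state is $\ket{p,0}$ in both.
\begin{enumerate}
\item Yes case: draw $\theta_1,\dots,\theta_{2h}$ independently from $N(0,2\kappa^2)$. The left states are $\ket{p,\theta_i}$ and the right states are $\ket{p,\theta_j+\pi}$.
\item No case: start from the yes case. Independently draw a uniform left index $i$, a uniform right index $j$, and $\theta\sim N(0,\kappa^2)$. Replace states $i$ and $j$ by $\ket{q,\theta}$ and $\ket{q,\theta+\pi}$.
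\end{enumerate}
\end{problem}

\begin{lemma}\label{lem:valid}
The two cases of Problem~\ref{prob:hard} are supported on yes instances and no instances of $\QSI_n^{a,b}$, respectively.
\end{lemma}
\begin{proof}
For any phases, $|\langle p,\theta|p,\theta'\rangle|\ge1-2p=\sqrt a$. Also $|\langle q,\theta|q,\theta+\pi\rangle|=1-2q=\sqrt b$.
\end{proof}

The shifts by $\pi$ amount to Pauli $Z$ gates on all right registers. We absorb these gates, and the fixed last state when $n$ is odd, into the measurement. Define
\begin{align}
\sigma:=\Exp_{\theta\sim N(0,2\kappa^2)}\proj{p,\theta}^{\otimes m},\qquad
\Omega_r^k:=\Exp_{\theta\sim N(0,\kappa^2)}\proj{r,\theta}^{\otimes k}.
\end{align}
For an operator $X$ on two registers of $m$ qubits each, let
\begin{align}
\mathcal P(X):=\frac1{h^2}\sum_{i\text{ left}}\ \sum_{j\text{ right}}X_{ij}\otimes\bigotimes_{l\in[2h]\setminus\{i,j\}}\sigma_l .
\end{align}
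This map is positive and trace preserving. The average yes state is $\Sigma:=\sigma^{\otimes2h}$, and the average no state is $\mathcal P(\Omega_q^{2m})$. By Lemma~\ref{lem:valid}, an algorithm with error $\delta$ yields a rejection operator $0\le T\le I$ with
\begin{align}\label{eq:test}
\tr(T\Sigma)\le\delta,\qquad\tr\left((I-T)\mathcal P(\Omega_q^{2m})\right)\le\delta .
\end{align}

We follow the classical method of testing $T$ on an intermediate hypothesis, here $\mathcal P(\Omega_\tau^{2m})$ with $p\le\tau\le q$. The first step is to write $\Omega_r^k$ and $\Omega_{r'}^k$ as mixtures of the same pure states. Such a representation is a reverse test in the sense of Matsumoto \cite{Matsumoto}.

\begin{lemma}[Change of measure]\label{lem:change}
Let $r,r'\in[p,q]$, $k\ge1$, and $\eta\in(0,1)$. Put $\mu=\ell(r)-\ell(r')$ and
\begin{align}
\Delta=kD(r\|r')+\eta^{-1/2}\left(|\mu|\sqrt{kr}+1\right).
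\end{align}
There is an operator $0\le\Omega'\le\Omega_r^k$ with $\tr\Omega'\ge1-\eta$ and $\Omega'\le e^\Delta\Omega_{r'}^k$.
\end{lemma}
\begin{proof}
Let $\hat w$ be the Hamming weight operator on $k$ qubits, let $v=1/(4\kappa^2)$, and let $\varphi$ be the density of $N(0,v)$. Define $B_x=\sqrt{\varphi(x-\hat w)}$ and $\ket{\Psi_r}=\ket{r,0}^{\otimes k}$. For integers $j,j'$,
\begin{align}
\int_{\mathbb R}\sqrt{\varphi(x-j)\varphi(x-j')}\,dx=e^{-(j-j')^2/(8v)}=\Exp_{\theta\sim N(0,\kappa^2)}e^{\ii\theta(j-j')}.
\end{align}
Comparing matrix entries gives
\begin{align}\label{eq:windows}
\Omega_r^k=\int_{\mathbb R}B_x\proj{\Psi_r}B_x\,dx ,
\end{align}
and likewise for $r'$. Next, we have $\ket{\Psi_r}=\left(\frac{1-r}{1-r'}\right)^{k/2}e^{\mu\hat w/2}\ket{\Psi_{r'}}$, while completing the square gives $\varphi(x-j)e^{\mu j}=e^{\mu x+\mu^2v/2}\varphi(x+\mu v-j)$. Therefore
\begin{align}\label{eq:shift}
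B_x\ket{\Psi_r}=e^{\chi(x)/2}B_{x+\mu v}\ket{\Psi_{r'}},\qquad
\chi(x):=k\log\frac{1-r}{1-r'}+\mu x+\frac{\mu^2v}2 .
\end{align}
Let $\Omega'$ be the integral \eqref{eq:windows} restricted to $\{x:\chi(x)\le\Delta\}$. Then $0\le\Omega'\le\Omega_r^k$, and \eqref{eq:shift} gives $\Omega'\le e^\Delta\Omega_{r'}^k$.

The function $\|B_x\ket{\Psi_r}\|^2$ is the density of the sum $X$ of independent $\Bin(k,r)$ and $N(0,v)$ variables. Since $|\mu|\le\kappa$, we have $\mu^2v\le1/4$, and so
\begin{align}
\Exp\chi(X)\le kD(r\|r')+\tfrac18,\qquad\sqrt{\mathrm{Var}\,\chi(X)}\le|\mu|\sqrt{kr}+\tfrac12 .
\end{align}
Chebyshev's inequality yields $\tr\Omega'=\Pr[\chi(X)\le\Delta]\ge1-\eta$.
\end{proof}

The two planted registers share one phase, whereas the phases in $\sigma\otimes\sigma$ are independent. The next lemma shows that removing this correlation costs only a term proportional to $\kappa\sqrt{m\tau}$ in the exponent.

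\begin{lemma}\label{lem:dominate}
Let $\tau\in[p,q]$ and $\eta\in(0,1)$, and define $A$ by
\begin{align}\label{eq:A}
\log A=2mD(\tau\|p)+\frac3\eta\left(\kappa\sqrt{2m\tau}+1\right).
\end{align}
There are positive semidefinite operators $\omega_1,\omega_2$ of trace at most one such that
\begin{align}
\omega_1\le\sqrt A\,\sigma,\quad\|\omega_1-\Omega_\tau^m\|_1\le\eta,\qquad
\omega_2\le A\,\sigma\otimes\sigma,\quad\|\omega_2-\Omega_\tau^{2m}\|_1\le2\eta .
\end{align}
\end{lemma}
\begin{proof}
For $0<u\le u'$, the density of $N(0,u^2)$ is at most $u'/u$ times that of $N(0,u'^2)$. In particular, $\Omega_p^m\le\sqrt2\,\sigma$. Lemma~\ref{lem:change} with $(r,r',k)=(\tau,p,m)$ then supplies $\omega_1$, since its exponent plus $\log\sqrt2$ is at most $\frac12\log A$.

Let $\hat w_1,\hat w_2$ be the Hamming weights of the two registers. Let $\mathcal R_u$ be the channel that applies $e^{\ii\zeta(\hat w_1-\hat w_2)}$ with $\zeta\sim N(0,u^2)$. If $\theta,\zeta$ are independent $N(0,\kappa^2)$ variables, then $\theta+\zeta$ and $\theta-\zeta$ are independent $N(0,2\kappa^2)$ variables. Hence
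\begin{align}
\mathcal R_\kappa(\Omega_p^{2m})=\sigma\otimes\sigma .
\end{align}
Moreover, $\|(\hat w_1-\hat w_2)\ket{\tau,\theta}^{\otimes2m}\|^2=2m\tau(1-\tau)$, so the rotation by $\zeta$ moves this vector by at most $|\zeta|\sqrt{2m\tau}$. Averaging over $\theta$ and $\zeta$ gives
\begin{align}
\|\mathcal R_u(\Omega_\tau^{2m})-\Omega_\tau^{2m}\|_1\le2u\sqrt{2m\tau}.
\end{align}
Choose $u=\min\{\kappa,\eta/(2\sqrt{2m\tau})\}$. Take $\Omega'$ and $\Delta$ from Lemma~\ref{lem:change} with $(r,r',k)=(\tau,p,2m)$, and set $\omega_2=\mathcal R_u(\Omega')$. Then $\|\omega_2-\Omega_\tau^{2m}\|_1\le2\eta$, and the comparison of normal densities gives
\begin{align}
\omega_2\le\frac\kappa u\,\mathcal R_\kappa(\Omega')\le\frac\kappa u\,e^\Delta\,\sigma\otimes\sigma .
\end{align}
Finally, $\log(\kappa/u)\le2\kappa\sqrt{2m\tau}/\eta$, so $(\kappa/u)e^\Delta\le A$.
\end{proof}

We now average over the position of the pair. The argument is a bipartite form of convex splitting \cite{ADJ}. It uses the mean-zero decomposition of Cheng, Gao, and Berta \cite{CGB}, found independently by Colomer and Winter \cite{CoW}, which allows the pair and its marginals to be approximated separately. We need a version that retains the factor $\delta$, and we prove it in full.

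\begin{lemma}[Hiding the pair]\label{lem:hide}
Let $\tau,\eta,A$ be as in Lemma~\ref{lem:dominate}. If $0\le T\le I$ and $\tr(T\Sigma)\le\delta$, then
\begin{align}
\tr\left(T\,\mathcal P(\Omega_\tau^{2m})\right)\le\delta+12\eta+\sqrt{\delta\left(\frac A{h^2}+\frac{2\sqrt A}h\right)} .
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal C(X)=X-\tr(X)\sigma$. Both marginals of $\Omega_\tau^{2m}$ equal $\Omega_\tau^m$, so
\begin{align}
\Omega_\tau^{2m}=\sigma\otimes\sigma+\mathcal C(\Omega_\tau^m)\otimes\sigma+\sigma\otimes\mathcal C(\Omega_\tau^m)+(\mathcal C\otimes\mathcal C)(\Omega_\tau^{2m}).
\end{align}
With $\omega_1,\omega_2$ from Lemma~\ref{lem:dominate}, define
\begin{align}
Y:=\mathcal P\big(\mathcal C(\omega_1)\otimes\sigma+\sigma\otimes\mathcal C(\omega_1)+(\mathcal C\otimes\mathcal C)(\omega_2)\big).
\end{align}
The maps $\mathcal C$ and $\mathcal C\otimes\mathcal C$ increase the trace norm by factors of at most $2$ and $4$, respectively. Hence
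\begin{align}\label{eq:approx}
\|\mathcal P(\Omega_\tau^{2m})-\Sigma-Y\|_1\le2\eta+2\eta+8\eta=12\eta .
\end{align}

For a state $\rho$, give the operators on its support the inner product $\langle X,X'\rangle_\rho=\tr(X^\dagger\rho^{-1/2}X'\rho^{-1/2})$. This is multiplicative under tensor products. Since $\langle\sigma,X\rangle_\sigma=\tr X$, the operator $\sigma$ is a unit vector and $\mathcal C$ is the orthogonal projection onto $\sigma^\perp$. Also, $0\le X\le\alpha\rho$ implies $\|X\|_\rho^2\le\alpha\tr X$. Thus
\begin{align}
\|\mathcal C(\omega_1)\|_\sigma^2\le\sqrt A,\qquad\|(\mathcal C\otimes\mathcal C)(\omega_2)\|_{\sigma\otimes\sigma}^2\le A .
\end{align}
The operator $Y$ is a sum of $2h$ terms with coefficient $1/h$, one for each register, and $h^2$ terms with coefficient $1/h^2$, one for each left--right pair. Each term lies in a tensor product space whose factor is $\sigma^\perp$ on the registers indexing that term and $\mathbb C\sigma$ on all others. The terms are therefore orthogonal, and
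\begin{align}
\|Y\|_\Sigma^2\le\frac{2\sqrt A}h+\frac A{h^2}.
\end{align}
Finally, $\tr(TY)=\langle\Sigma^{1/2}T\Sigma^{1/2},Y\rangle_\Sigma$, and
\begin{align}
\|\Sigma^{1/2}T\Sigma^{1/2}\|_\Sigma^2=\tr(\Sigma^{1/2}T\Sigma^{1/2}T)\le\tr(T\Sigma)\le\delta .
\end{align}
The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:approx}.
\end{proof}

Taking $\tau=q$ gives the bound that we will use for constant error.

\begin{corollary}\label{cor:constant-error}
If $m$ copies suffice to solve $\QSI_n^{a,b}$ with error $\delta<1/2$, then
\begin{align}
mD(q\|p)+\frac{36}{1-2\delta}\left(\kappa\sqrt m+1\right)\ge\log\frac{(1-2\delta)^2n}{36}.
\end{align}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:hide} with $\tau=q$ and $\eta=(1-2\delta)/24$. Its left side is at least $1-\delta$ by \eqref{eq:test}, so $x=\sqrt A/h$ satisfies $x^2+2x\ge(1-2\delta)^2/4$. Hence $x\ge(1-2\delta)^2/12$. Substitute \eqref{eq:A}, using $h\ge n/3$ and $2q\le1$.
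\end{proof}

For general error, we choose $\tau$ so as to balance the two conditions in \eqref{eq:test}.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. If $m$ copies suffice to solve $\QSI_n^{a,b}$ with error $\delta\in(0,1)$, then $\log(1/\delta)\le E+C(1+\sqrt E)$.
\end{theorem}
\begin{proof}
Let $T$ satisfy \eqref{eq:test}, and put $y=\log(1/\delta)$ and $\eta=1/52$. Fix $s\in[0,1]$ and let $\tau=\tau_s$. Lemma~\ref{lem:change} with $(r,r',k)=(\tau,q,2m)$ and the positivity of $\mathcal P$ give
\begin{align}
\tr\left((I-T)\mathcal P(\Omega_\tau^{2m})\right)\le\eta+A'\delta,\qquad
\log A':=2mD(\tau\|q)+\eta^{-1/2}\left(s\kappa\sqrt{2m\tau}+1\right).
\end{align}
Adding this to Lemma~\ref{lem:hide}, we obtain
\begin{align}
1\le\frac14+\delta+A'\delta+\sqrt{\frac{\delta A}{h^2}+\frac{2\delta\sqrt A}h}.
\end{align}
Since $A'\ge1$, if both $A'\delta\le1/8$ and $\delta A\le h^2/100$ held, the right side would be at most $1/2+\sqrt{0.21}<1$. Therefore
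\begin{align}\label{eq:either}
y\le\log A'+\log8\qquad\text{or}\qquad y\le\log A-2\log n+\log900 .
\end{align}

Let $\Phi(s)=2m\Lambda(s)-2s\log n$, so that $\Phi(0)=0$ and $\max\Phi=E$. Put
\begin{align}
V(s):=-\Phi''(s)=2m\kappa^2\tau_s(1-\tau_s).
\end{align}
Because $\tau_s\le1/2$ and $\tau_s$ is decreasing, $V$ is decreasing and $\kappa\sqrt{2m\tau_s}\le\sqrt{2V(s)}$. By \eqref{eq:tilt} and \eqref{eq:either}, there is a universal $C_0$ such that, for every $s\in[0,1]$, at least one of the following holds:
\begin{align}
y&\le\Phi(s)-s\Phi'(s)+C_0\left(s\sqrt{V(s)}+1\right),\label{eq:first}\\
y&\le\Phi(s)+(1-s)\Phi'(s)+C_0\left(\sqrt{V(s)}+1\right).\label{eq:second}
\end{align}

It remains to choose $s$. Let $g(s)=-\Phi'(s)-4C_0\sqrt{V(s)}$. If $g(0)\ge0$, then at $s=0$ either inequality gives $y\le C_0$, and we are done. Otherwise, let $s$ be the first zero of $g$ in $(0,3/4]$, or let $s=3/4$ if there is none. In both cases $g(s)\le0$. With $x=s\sqrt{V(s)}$, the monotonicity of $V$ gives
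\begin{align}
\frac{x^2}2\le\int_0^stV(t)\,dt=\Phi(s)-s\Phi'(s)\le E+4C_0x .
\end{align}
Hence $x\le\sqrt{2E}+8C_0$. There are now three cases.
\begin{itemize}
\item If \eqref{eq:first} holds, then $y\le E+5C_0x+C_0$.
\item If \eqref{eq:second} holds and $g(s)=0$, then $(1-s)\Phi'(s)\le-C_0\sqrt{V(s)}$, so $y\le E+C_0$.
\item If \eqref{eq:second} holds and $s=3/4$, then $\Phi'(s)\le0$ by Lemma~\ref{lem:half}, so $y\le E+\frac43C_0x+C_0$.
\end{itemize}
In every case, $y\le E+5C_0\sqrt{2E}+40C_0^2+C_0$.
\end{proof}

\section{From the optimal error to the sample complexity}\label{sec:complexity}

We now invert the bounds on the error. By its definition, $M$ is nondecreasing and $M(y)/y$ is nonincreasing. Concavity gives $\Lambda(s)\le sD(q\|p)$, and $e^{-\Lambda(s)}\ge1-q\ge1/2$. Hence
\begin{align}\label{eq:M-lower}
M(y)\ge\frac{\log n}{D(q\|p)}+\frac y{2\max_s\Lambda(s)}\ge\frac y2 .
\end{align}

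\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Write $y=\log(1/\delta)$ and $D=D(q\|p)$.

(i) Theorem~\ref{thm:circuit} and \eqref{eq:M-lower} give
\begin{align}
m^*(\delta)\le M(y+\log(1+y)+6)+1\le\left(1+\frac{\log(1+y)+8}y\right)M(y).
\end{align}
Conversely, at $m=m^*(\delta)$, Theorem~\ref{thm:lower} implies $E\ge y^-:=y-C(1+\sqrt y)$. If $y^->0$, then \eqref{eq:inverse} gives $m^*(\delta)\ge M(y^-)\ge(y^-/y)M(y)$. The bound $m^*(\delta)\ge(y^-/y)M(y)$ is trivial otherwise.

(ii) By \eqref{eq:tilt}, $\Lambda(s)\ge sD-\kappa^2s^2/8$. Taking $s=(\log n)^{-1/2}$ in \eqref{eq:M} and using \eqref{eq:M-lower}, we find $M(y')=\log n/D+O(\sqrt{\log n})$ for each fixed $y'>0$. The upper bound on $m^*$ follows from Theorem~\ref{thm:circuit}. For the lower bound, we may assume $m^*\le\log n/D$. Then $\sqrt{m^*}=O(\sqrt{\log n})$, and Corollary~\ref{cor:constant-error} applies.

For the last assertion, fix a large $y_0$. When $y\ge y_0$, part (i) shows that $m^*/M$ is within $O(y_0^{-1/2})$ of $1$. When $\log3\le y\le y_0$, the condition $n/\delta\to\infty$ forces $n\to\infty$. Both $m^*$ and $M$ are monotone in $y$, and both are asymptotic to $\log n/D$ at the endpoints of this interval. Their ratio thus tends to $1$ uniformly on the interval. Now let $y_0\to\infty$.

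(iii) We first note that $m^*(\delta)=\Theta(M(y))$. Part (i) gives the upper bound, and gives the lower bound when $y$ is at least a universal constant $y_0$. For $\log3\le y<y_0$, a constant number of repetitions reduces the error to $e^{-y_0}$, so $m^*(\delta)=\Omega(M(y_0))=\Omega(M(y))$.

To estimate $M$, observe that $\tau_t(1-\tau_t)=(1-\tau_t)^2\frac q{1-q}e^{-\kappa t}$. Hence $|\Lambda''(t)|=\Theta(q\kappa^2e^{-\kappa t})$. Since $\Lambda$ vanishes at $0$ and $1$,
\begin{align}
\Lambda(s)=\int_0^1\min\{s,t\}\,(1-\max\{s,t\})\,|\Lambda''(t)|\,dt .
\end{align}
With $s_0=\frac12\min\{1,1/\kappa\}$, this gives
\begin{align}
D&\le\int_0^1|\Lambda''(t)|\,dt=O(q\kappa^2s_0),\\
\max_s\Lambda(s)&\le\int_0^1t|\Lambda''(t)|\,dt=O(q\kappa^2s_0^2),\\
\Lambda(s_0)&\ge\frac12\int_0^{s_0}t|\Lambda''(t)|\,dt=\Omega(q\kappa^2s_0^2).
\end{align}
Using \eqref{eq:M-lower} from below and $s=s_0$ from above, we obtain
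\begin{align}
M(y)=\Theta\left(\frac{\log n}{q\kappa^2s_0}+\frac y{q\kappa^2s_0^2}\right).
\end{align}
Now $\kappa s_0=\Theta(1-e^{-\kappa})$ and $1-e^{-\kappa}=\frac{q-p}{q(1-p)}$, while $\kappa=\Theta(\log(q/p))$ by \eqref{eq:odds}. This proves \eqref{eq:order}. For $(a,b)=(1-\eps,\eps)$, we have $q=\Theta(1)$, $p=\Theta(\eps)$, and $q-p=\Theta(1-2\eps)$. Therefore
\begin{align}
\log\frac qp=\Theta\left(\log\left(1+\frac{1-2\eps}\eps\right)\right)=\Theta\left((1-2\eps)\log\frac1\eps\right),
\end{align}
and \eqref{eq:order-eps} follows.
\end{proof}

\begin{corollary}\label{cor:gates}
For $\gamma\in(0,1]$ and $\delta\le1/3$, the problem $\QSI_n^{a,b}$ can be solved with error $\delta$ using $m=O(m^*(\delta)/\gamma)$ copies of each state and $n^{3/2+\gamma}\,\poly(m,\log(nd/\delta))$ gates.
\end{corollary}
\begin{proof}
Let $\delta_1=n^{-\gamma}/3$, $y_1=\log(1/\delta_1)$, and $y=\log(1/\delta)$. If $\delta\ge\delta_1$, apply Theorem~\ref{thm:circuit} directly. Otherwise, take the majority of $O(y/y_1)$ independent runs with error $\delta_1$. Since $\log n\le y_1/\gamma$, each run uses $O(M(y_1))=O(y_1/(\gamma\max_s\Lambda(s)))$ copies. By \eqref{eq:M-lower}, the total is $O(M(y)/\gamma)=O(m^*(\delta)/\gamma)$.
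\end{proof}

\paragraph{Exact identity in the yes case.}
The endpoint $a=1$, suggested in \cite{KNY}, follows by a limit. Fix $n,m,d,b$. The input state of a yes instance with threshold $a$ is within trace distance $\sqrt{1-a^{nm}}$ of $\ket{\psi_1}^{\otimes nm}$, so $\delta^*(m)$ is continuous as $a\to1$. Also, $\Lambda(s)\le-\log(1-q)$, and $\Lambda(s)\to-(1-s)\log(1-q)$ for each $s>0$ as $p\to0$. Thus \eqref{eq:main} holds at $a=1$ with $E=2m\log\frac2{1+\sqrt b}$, which does not depend on $n$.

\section*{AI statement}

The results and the text of this paper were produced by an AI model.

\end{document}
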